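# Identifying Nonstationary Domains from Separability: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal temporal representation learning seeks the latent dynamics behind a sequence whose mechanism switches among unobserved domains. The main theorem of Song et al. (2024) recovers the domain labels from four assumptions: separability, sparsity, variability, and weakly diverse lossy transitions. We give an elementary proof of a few lines that uses only the first. If their requirement that the distributions agree "everywhere" and their separability assumption are both read state by state, this proves the theorem with no added hypothesis. If only the laws of the observed sequence agree, the theorem is false as stated, as we show by a smooth three-dimensional counterexample. The same proof then works after adding one condition on the data: the state distributions overlap. We also give a short proof for random labels under two regularity conditions, and show that neither can be deleted.

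## 1 Introduction

A nonlinear mixture does not in general determine its sources [2]. Temporal structure can restore identifiability when the domain of each time step is observed [3, 4]. When the domains are hidden, a common approach is to model their evolution, for instance by a Markov chain [5, 6] or by state-dependent switching [7].

Song et al. [1] proposed an identifiability theorem that needs no such model. Their argument, the only one we know for this theorem, counts nonzero entries of transition Jacobians. One lemma says that wrong labels raise the count when the decoder is correct. A second says that changing the decoder cannot lower it. A further argument with higher derivatives treats domains that share a causal graph. All of this assumes that the true label is a function of two consecutive observations, which suggests a question:

> *How much of domain identifiability already follows from this separability assumption?*

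Our observation is that a single learned mechanism, started at a single state, cannot be certain to produce a transition of domain $a$ and also certain to produce one of domain $b\ne a$. Hence domains that share starting states cannot share a learned label, and counting labels finishes the proof. The argument stays in observation space and never compares decoders.

The closest earlier idea is due to Lachapelle [8], who uses intersecting supports to keep the latent actions of a deterministic system apart. Our treatment of random labels adapts the connectedness arguments of Kong et al. [9] and of [8]. Appendix S2 gives details.

This note makes three contributions. (1) It proves domain identifiability without sparsity, variability or lossiness. (2) It shows that Theorem 1 of [1], as a statement about laws, is false without a further hypothesis. (3) It gives a corrected statement for random labels.

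## 2 Problem Formulation

### 2.1 Nonstationary Generative Model

We use the model of [1]. Write $[U]=\{1,\dots,U\}$. The latent states $\mathbf z_t\in\mathbb R^n$ and observations $\mathbf x_t\in\mathcal X\subseteq\mathbb R^n$ satisfy

$$
\mathbf x_t=\mathbf g(\mathbf z_t),\qquad z_{t,j}=m_j(u_t,\mathbf z_{t-1},\epsilon_{t,j}),\qquad u_t\in[U]. \tag{1}
$$

The map $\mathbf g$ is invertible. The noise vectors have independent coordinates and a common law $p_\epsilon$, and they are independent of each other and of the initial state. All maps, including $\mathbf g^{-1}$, are Borel. We index the initial state by $0$, so that each of $u_1,\dots,u_T$ labels a transition. The number of domains that occur is $U$.

A learned model $(\hat{\mathbf m},\hat{\mathbf u},\hat p_\epsilon,\hat{\mathbf g})$ has the same form. As in [1, Sec. 3.1], it has $U$ mechanisms. In observation space, true mechanism $a$ is the Markov kernel

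$$
K_a(x,\cdot)=\text{the law of }\ \mathbf g\big(\mathbf m(a,\mathbf g^{-1}(x),\boldsymbol\epsilon)\big).
$$

The learned kernels $\hat K_k$ are defined in the same way.

### 2.2 Observational Equivalence and Identifiability

Definitions 1 and 2 of [1] list the label sequence among the parameters of the distribution. We therefore treat $\mathbf u$ and $\hat{\mathbf u}$ as fixed sequences until Section 3.3. Their Definition 1 asks the two distributions to agree "everywhere", and we distinguish two meanings of this.

**Definition 1 (Observational Equivalence).** Two models are *equivalent in law* if they give $(\mathbf x_0,\dots,\mathbf x_T)$ the same distribution. They are *equivalent at every state* if, in addition, $\hat K_{\hat u_t}(x,\cdot)=K_{u_t}(x,\cdot)$ for all $t$ and all $x\in\mathcal X$.

The formulas displayed in [1] express the first notion. The second also constrains the conditional distributions at states that the process does not visit at time $t-1$.

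**Definition 2 (Identifiable Domain Variables).** The domains are *identified up to label swapping* if some permutation $\sigma$ of $[U]$ satisfies $\hat u_t=\sigma(u_t)$ for all $t$.

## 3 Identifiability Theory

We first recall the hypotheses of [1]. Let $\mathcal M_a$ be the set of edges $i\to j$ for which $\partial m_j(a,\cdot)/\partial z_i$ is not identically zero, and define $\widehat{\mathcal M}_k$ likewise.

**Definition 3 (Weakly Diverse Lossy Transition [1, Def. 6]).** In each domain, every edge $i\to j$ has an open set $S_{ij}\subseteq\mathbb R$ such that $\partial m_j/\partial z_i=0$ whenever $z_i\in S_{ij}$. For each $i$, the intersection of these sets over the children $j$ of $i$ is nonempty and is a proper subset of each of them.

Theorem 1 of [1] asserts that observational equivalence identifies the domains, given Definition 3 and the following assumptions.

- **(i) Separability.** There is a map $\mathcal C:\mathcal X^2\to[U]$ such that $u_t=\mathcal C(\mathbf x_{t-1},\mathbf x_t)$ almost surely, for each $t$.
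- **(ii) Sparsity.** $\mathbb E|\widehat{\mathcal M}_{\hat u}|\le\mathbb E|\mathcal M_u|$, where $\mathbb E$ averages over the data and over time.
- **(iii) Variability.** $\mathcal M_a\ne\mathcal M_b$ whenever $a\ne b$.

We say that separability holds *at every state* if $K_a(x,\{x':\mathcal C(x,x')=a\})=1$ for all $a$ and $x$.

### 3.1 Identifiability of Domain Variables

Let $\mu_t$ be the true law of $\mathbf x_{t-1}$.

**Theorem 1 (Identifiability of Domain Variables).** *The domains are identified up to label swapping in each of the following cases.*

*(a) Observational equivalence and separability hold at every state.*

*(b) The models are equivalent in law, separability holds, and the data satisfy:*

> ***(Overlap)*** *If $u_s\ne u_t$, then $\mu_s$ and $\mu_t$ are not mutually singular.*

Part (a) is the theorem of [1] in its state-by-state reading, with three of its four hypotheses removed. Part (b) corrects it for equality in law. Overlap holds, for example, when all the states have positive densities on a common open set. Neither part restricts the learned model beyond the form (1).

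**Proof sketch.** Fix a learned mechanism. The sets of states from which it is certain to produce domain $1,\dots,U$ are disjoint. So it serves at most one true domain, and $U$ mechanisms must serve $U$ domains. The complete proof is in Appendix S1.1.

### 3.2 Remark on Mechanism Variability

Corollary 1 of [1] replaces (ii) and (iii) by versions involving derivatives up to some finite order. It retains separability, so it needs no separate proof here.

**Corollary 1.** *The conclusion of Corollary 1 of [1] holds in cases (a) and (b), even if the derivative supports of different domains coincide at every order.*

### 3.3 Identifiability of Random Domain Variables

The discussion in [1, App. S1.4.4] suggests another reading, in which the labels are random and are summed out of the observed law. A model then specifies a joint law of labels and observations. Assume that each true domain occurs with positive probability and that $\mathcal X$ is open. Define

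$$
\nu_a(B)=\frac1T\sum_{t=1}^T\Pr\big((\mathbf x_{t-1},\mathbf x_t)\in B,\ u_t=a\big),
$$

and define $\hat\nu_k$ in the same way from the learned model.

**Theorem 2 (Identifiability of Random Domain Variables).** *Suppose that the models are equivalent in law, separability holds, and:*

- ***(Continuity)*** *All $\nu_a$ and $\hat\nu_k$ have continuous Lebesgue densities $p_a$ and $\hat p_k$ on $\mathcal X^2$.*
- ***(Connectedness)*** *Each set $\{\hat p_k>0\}$ is connected.*

*Then some permutation $\sigma$ satisfies $\hat p_{\sigma(a)}=p_a$ for all $a$. In particular, $\hat u_t=\sigma(\mathcal C(\mathbf x_{t-1},\mathbf x_t))$ almost surely, for all $t$.*

The domains are the connected components of the set where the observed pair density is positive. Appendix S1.2 gives the proof.

**Discussion on Assumptions.** The hypotheses of [1] cannot replace any of the three conditions that we added.

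**Proposition 1 (Counterexamples).** *There are pairs of models, equivalent in law, with $n=3$, $U=2$, smooth transitions and $\mathbf g=\hat{\mathbf g}=\mathrm{id}$, such that both models satisfy Definition 3, (i) and (iii), and (ii) holds, yet no permutation relates their labels. Each of the following can be arranged.*

*(a) The label sequences are fixed.*

*(b) The labels are i.i.d. and Continuity holds.*

*(c) The labels are i.i.d., Connectedness holds, and all $\mu_t$ have the same null sets.*

Appendix S1.3 gives the constructions, and Appendix S1.4 locates the step of [1] that they contradict. The results are summarized below.

| Labels | Equivalence | Theorem 1 of [1] | Sufficient conditions |
|---|---|---|---|
| Fixed | At every state | True, with (i) read at every state | (i) at every state |
| Fixed | In law | False | (i), Overlap |
| Random | In law | False | (i), Continuity, Connectedness |

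## 4 Conclusion

With fixed labels and shared starting states, separability and the pigeonhole principle identify the domains. Without shared states, the meaning of a learned label can change from one region of the state space to another, and sparsity does not prevent this. For random labels, continuity and connectedness rule out the ambiguity.

## References

[1] X. Song, Z. Li, G. Chen, Y. Zheng, Y. Fan, X. Dong, and K. Zhang. Causal temporal representation learning with nonstationary sparse transition. *NeurIPS*, 2024. Numbering follows arXiv:2409.03142.

[2] A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12(3):429–439, 1999.

[3] A. Hyvärinen and H. Morioka. Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. *NeurIPS*, 2016.

[4] W. Yao, G. Chen, and K. Zhang. Temporally disentangled representation learning. *NeurIPS*, 2022.

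[5] H. Hälvä and A. Hyvärinen. Hidden Markov nonlinear ICA: Unsupervised learning from nonstationary time series. *UAI*, 2020.

[6] X. Song, W. Yao, Y. Fan, X. Dong, G. Chen, J. C. Niebles, E. Xing, and K. Zhang. Temporally disentangled representation learning under unknown nonstationarity. *NeurIPS*, 2023.

[7] C. Balsells-Rodas, Z. Xiang, X. Sumba, and Y. Li. End-to-end identifiable recurrent switching dynamical systems. arXiv:2605.06315, 2026.

[8] S. Lachapelle. On the identifiability of latent action policies. arXiv:2510.01337, 2025.

[9] L. Kong, G. Chen, B. Huang, E. P. Xing, Y. Chi, and K. Zhang. Learning discrete concepts in latent hierarchical models. *NeurIPS*, 2024. arXiv:2406.00519.

[10] D. Schmidt and M. Jiang. Learning to act without actions. *ICLR*, 2024.

[11] F. Schur. Identifying latent actions and dynamics from offline data via demonstrator diversity. arXiv:2603.17577, 2026.

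---

# Supplement

## S1 Identifiability Theory

### S1.1 Proof of Theorem 1

For $k,a\in[U]$, define the Borel set

$$
A_{k,a}=\Big\{x\in\mathcal X:\ \hat K_k\big(x,\{x':\mathcal C(x,x')=a\}\big)=1\Big\}.
$$

For fixed $k$ these sets are disjoint, because $\hat K_k(x,\cdot)$ is a probability measure.

In case (a), $A_{\hat u_t,u_t}=\mathcal X$ for every $t$. In case (b), the pair $(\mathbf x_{t-1},\mathbf x_t)$ has the same law in both models, so

$$
1=\Pr\big(\mathcal C(\mathbf x_{t-1},\mathbf x_t)=u_t\big)=\int\hat K_{\hat u_t}\big(x,\{x':\mathcal C(x,x')=u_t\}\big)\,\mu_t(dx),
$$

and hence $\mu_t(A_{\hat u_t,u_t})=1$.

Now let $u_s\ne u_t$. The sets $A_{\hat u_s,u_s}$ and $A_{\hat u_t,u_t}$ intersect: in case (a) both equal $\mathcal X$, and in case (b) disjointness would contradict Overlap. Therefore $\hat u_s\ne\hat u_t$.

Thus the sets $\{\hat u_t:u_t=a\}$, for $a\in[U]$, are $U$ disjoint nonempty subsets of $[U]$. Each is a singleton $\{\sigma(a)\}$, and $\sigma$ is a permutation. ∎

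### S1.2 Proof of Theorem 2

Put $\Omega_a=\{p_a>0\}$ and $\hat\Omega_k=\{\hat p_k>0\}$. By separability, $\nu_a$ is concentrated on $\{\mathcal C=a\}$. So for $a\ne b$ we have $p_ap_b=0$ almost everywhere, and hence everywhere by Continuity. The sets $\Omega_a$ are therefore disjoint, open and nonempty.

Equivalence in law and Continuity give $\sum_ap_a=\sum_k\hat p_k$ everywhere, so $\bigcup_a\Omega_a=\bigcup_k\hat\Omega_k$. Each $\hat\Omega_k$ is connected, so it meets at most one $\Omega_a$. Thus the sets $\{k:\hat\Omega_k\cap\Omega_a\ne\emptyset\}$ are $U$ disjoint nonempty subsets of $[U]$, and each is a singleton $\{\sigma(a)\}$.

It follows that $\hat\Omega_{\sigma(a)}=\Omega_a$, and equality of the sums gives $\hat p_{\sigma(a)}=p_a$. In particular, $\hat\nu_{\sigma(a)}$ is concentrated on $\{\mathcal C=a\}$, which is the last assertion. ∎

### S1.3 Proof of Proposition 1

Name the labels $\pm1$. Fix smooth nonzero functions $b_1,b_2,b_3:\mathbb R\to[0,1]$ with pairwise disjoint compact supports in $(2,3)$. The second and third noise coordinates are standard Gaussian. We write $z$ for the previous state and $z'$ for the next.

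Every model below has the edge sets

$$
\mathcal M_{-1}=\widehat{\mathcal M}_{-1},\qquad \mathcal M_{+1}=\widehat{\mathcal M}_{+1},\qquad |\mathcal M_{-1}|=2,\qquad|\mathcal M_{+1}|=3. \tag{2}
$$

Hence (iii) holds, and (ii) says that $+1$ is no more frequent among the learned labels than among the true ones.

In every mechanism below, all edges leave $z_1$. Their derivatives are supported, in the variable $z_1$, on pairwise disjoint nonempty compact sets $I_j$. Take $S_{1j}=\mathbb R\setminus I_j$, the largest admissible choice. These sets have nonempty intersection. The intersection is a proper subset of each because there are at least two children. So Definition 3 holds.

Coordinates without children impose no condition in Definition 3. To give every coordinate children, one may add $b_j(z_2)+b_j(z_3)$ to $z'_j$ for $j=2,3$ in all mechanisms. This adds four edges to each graph and does not affect the argument.

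**(a) Fixed labels.** Let the first noise coordinate have a smooth density that is positive exactly on $(-1,1)$. Let $\mathbf z_0=(3,0,0)+\boldsymbol\epsilon_0$, with an independent noise vector $\boldsymbol\epsilon_0$. Choose a smooth function $s$ that is strictly increasing on $[-1,1]$ and satisfies $s(r)=\operatorname{sign}r$ for $|r|\ge1$. Define the mechanisms as follows.

| | True mechanism $a$ | Learned mechanism $k$ |
|---|---|---|
| $z_1'$ | $3a+b_1(z_1)+\epsilon_1$ | $3k\,s(z_1)+b_1(z_1)+\epsilon_1$ |
| $z_2'$ | $b_2(z_1)+\epsilon_2$ | $b_2(z_1)+\epsilon_2$ |
| $z_3'$ | $\mathbf 1[a=1]\,b_3(z_1)+\epsilon_3$ | $\mathbf 1[k=1]\,b_3(z_1)+\epsilon_3$ |

In both models, label $-1$ has the edges $1\to1$ and $1\to2$, and label $+1$ also has $1\to3$. This is (2).

Put $u_0=1$ and $\hat u_t=u_{t-1}u_t$. On a true trajectory, $z_{t,1}\in(2,5)$ if $u_t=1$, and $z_{t,1}\in(-4,-1)$ if $u_t=-1$. Hence $s(z_{t,1})=u_t$.

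We claim that the two models produce the same trajectory from the same noise. Suppose they agree at time $t-1$.

- The first coordinates agree at time $t$ because $\hat u_t\,s(z_{t-1,1})=u_t$.
- The second coordinates have the same formula.
- The third coordinates agree because either $u_{t-1}=1$ and $\hat u_t=u_t$, or $u_{t-1}=-1$ and $b_3(z_{t-1,1})=0$.

So the models are equivalent in law. Both are separable, since $u_t=\operatorname{sign}z_{t,1}$ and $\hat u_t=\operatorname{sign}(z_{t-1,1}z_{t,1})$. Finally, take

$$
\mathbf u=(+1,-1,-1,+1),\qquad\text{so that}\qquad\hat{\mathbf u}=(+1,-1,+1,-1).
$$

Both sides of (ii) equal $5/2$. But $u_1=u_4$ and $\hat u_1\ne\hat u_4$, so no permutation relates the labels. Repeating the pattern gives arbitrarily long examples.

**(b) Random labels with continuous densities.** Keep the mechanisms of (a), and take $T\ge2$. Let $u_1,\dots,u_T$ be independent fair signs, independent of the noise. The products $\hat u_t=u_{t-1}u_t$ are again independent fair signs, so (ii) holds with equality. Equivalence and separability hold as before. The label $\hat u_2$ is independent of $u_2$, so no permutation relates them.

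It remains to check Continuity. Let $q$ be the noise density, which is bounded and continuous. Given the label sequence, each step has the form $z'=F(z)+\boldsymbol\epsilon$ with $F$ continuous. If $z$ has a continuous density $\rho$, then $(z,z')$ has the continuous density $\rho(z)\,q(z'-F(z))$, and $z'$ has a continuous density by dominated convergence. By induction, all these pair densities are continuous. Each $p_a$ and $\hat p_k$ is a finite linear combination of them.

**(c) Random labels with connected supports.** Choose $\delta>0$ with $\delta\max|b_1'|<1$, and put

$$
\phi(r,v)=v+\delta\,b_1(r)\,b_1(v-1).
$$

For each $r$, the map $\phi(r,\cdot)$ is an increasing diffeomorphism that equals the identity outside $(3,4)$. Let $v_0,\dots,v_T$ be independent and uniform on $(0,4]$, independent of the Gaussian noise. Set $\mathbf z_0=(v_0,\epsilon_{0,2},\epsilon_{0,3})$ and

$$
z_{t,1}=\phi(z_{t-1,1},v_t),\qquad z_{t,j}=b_j(z_{t-1,1})+\epsilon_{t,j}\quad(j=2,3).
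$$

Label this one process in two ways: let $u_t=1$ exactly when $v_t>2$, and let $\hat u_t=1$ exactly when $v_t>3$. For either labeling, the rescaled position of $v_t$ within its interval is uniform on $(0,1]$ and independent of the label. Taking it as the first noise coordinate gives two models of the form (1), whose first coordinates are:

| | Label $-1$ | Label $+1$ | Probability of $+1$ |
|---|---|---|---|
| True | $2\epsilon_1$ | $\phi(z_1,2+2\epsilon_1)$ | $1/2$ |
| Learned | $3\hat\epsilon_1$ | $\phi(z_1,3+\hat\epsilon_1)$ | $1/4$ |

In both models, label $-1$ has the edges $1\to2$ and $1\to3$, and label $+1$ also has $1\to1$. So (2) holds, and (ii) reads $9/4\le5/2$. Both models are separable, by comparing $z_{t,1}$ with $2$ and with $3$ respectively.

Each state has a positive density on $D=(0,4]\times\mathbb R^2$ and no mass elsewhere. The learned densities are positive exactly on the convex sets $D\times(0,3]\times\mathbb R^2$ and $D\times(3,4]\times\mathbb R^2$, so Connectedness holds. Given $u_t=1$, the label $\hat u_t$ takes each value with probability $1/2$, so no permutation relates the labels. ∎

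### S1.4 Discussion on Assumptions

**The step that fails in [1].** The proof of Lemma S1 in [1] claims that a learned mechanism receiving transitions from two true domains must contain all the edges of both. However, it may receive only transitions on which some edge is inactive. In construction (a), learned label $-1$ receives transitions from domain $+1$ only when $z_1<-1$. There $b_3$ vanishes, so the edge $1\to3$ is not needed. Since $\hat{\mathbf g}=\mathbf g$, this contradicts that lemma directly. Taking derivatives of order one shows that Corollary 1 of [1] needs a correction as well.

**Compatibility of the conditions.** In the true model of (a), replace $b_1$ by a smooth surjection $f:\mathbb R\to\mathbb R$ that is constant on $[2,3]$, and let $\mathbf z_0$ be standard Gaussian. Variability still holds, and so does Definition 3, with $S_{11}=(2,3)$. Separability holds at every state, with $\mathcal C(z,z')=\operatorname{sign}(z_1'-f(z_1))$. Since $f$ is onto, each state has a positive density on $\mathbb R^3$, so Overlap holds. With i.i.d. fair labels, $p_a$ is continuous and is positive exactly on the connected set $\{|z_1'-f(z_1)-3a|<1\}$.

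**Connectedness as a condition on the data.** The estimator in [1] computes its labels from consecutive observations, so it is itself separable. If it uses all $U$ labels, the two models can be exchanged in Theorem 2. Connectedness may then be assumed for the true sets $\{p_a>0\}$ instead of the learned ones.

## S2 Extended Related Work

**Latent actions.** Lachapelle [8] studies continuous deterministic transitions in which different actions have different effects. Connected supports make the learned action independent of the state, and intersecting supports prevent two actions from being merged. Overlap plays the second role in Theorem 1, for stochastic kernels and without continuity. The state-dependent exchange of labels behind Proposition 1(a) appears in [8, Example 1], which credits Schmidt and Jiang [10]. Our construction realizes this known ambiguity while meeting every hypothesis of [1].

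**Discrete variables and connectedness.** Kong et al. [9] identify a discrete latent state from the disjoint connected sets that its values generate in observation space. Theorem 2 applies this idea to pairs of consecutive observations. Schur [11] uses continuity and connectedness to turn state-dependent permutations of actions into a single global permutation. Our proofs invoke none of these results.

## S3 Limitations

The results concern exact distributions and a known number of domains. Theorem 1 uses the law at each time step, which a single trajectory does not supply. Separability is restrictive: it excludes two domains that both have everywhere positive pair densities. Proposition 1 shows that our added conditions cannot be deleted, but they need not hold in every identifiable model. We make no claim about recovery of the continuous latent variables (Theorem 2 of [1]) or about the practical value of sparsity regularization.
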